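\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\bE}{\mathbf E}
\newcommand{\bP}{\mathbf P}
\newcommand{\sP}{\mathsf P}
\newcommand{\zz}{\mathfrak z}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Bootstrap Confidence Sets in $2$-Wasserstein Space\\ Are Valid for All Templates Only if the Deformations Commute}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe random affine deformations of an unknown measure, the template, and surround their empirical Wasserstein barycenter by a ball whose radius comes from the multiplier bootstrap. Ebert, Spokoiny and Suvorikova justified this procedure for commuting deformations of an arbitrary template. For Gaussian templates commutativity was later shown to be unnecessary. We prove that, at any fixed level, the coverage tends to its nominal value uniformly over templates if and only if the deformation matrices commute. If they do not, a generic fixed template admits no prescribed rate of convergence. The failure can be total: for three stretches of the plane, the worst-case coverage tends to zero as the anisotropy grows, even after the radius is multiplied by any constant. Dividing the radius by the expected smallest eigenvalue of the deformation always gives at least nominal coverage in the limit.
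\end{abstract}

\tableofcontents

\section{Introduction}

A collection of images or shapes is often modelled as a set of distorted copies of one template. When the objects are probability measures $\nu_1,\dots,\nu_n$ on $\R^d$, a standard estimator of the template is their Fr\'echet mean for the $2$-Wasserstein distance, the barycenter of Agueh and Carlier~\cite{AC}:
\[
\mu_n\in\operatorname*{argmin}_{\rho\in\mathcal P_2(\R^d)}\frac1n\sum_{i=1}^nW_2^2(\rho,\nu_i).
\]
In the location-scatter model, $\nu_i$ is the image of the template $\mu_0$ under $x\mapsto A_ix+a_i$. The pairs $(A_i,a_i)$ are iid with mean $(I,0)$, and $A_i$ is symmetric positive definite.

Ebert, Spokoiny and Suvorikova~\cite{ESS} proposed confidence balls for $\mu_0$ in this model. They multiply the summands by random weights, compute the new barycenter $\mu_n^\flat$, and calibrate
\[
T_n=\sqrt n\,W_2(\mu_n,\mu_0)\qquad\text{by}\qquad T_n^\flat=\sqrt n\,W_2(\mu_n^\flat,\mu_n).
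\]
Their bound $C/\sqrt n$ on the coverage error is stated for commuting matrices. In that case both statistics depend on the template only through its first two moments, so nothing has to be assumed about its fine structure. Their experiments suggest that the method works more generally.

Later results point the same way. Kroshnin, Spokoiny and Suvorikova proved a central limit theorem~\cite{KSS1} and a non-asymptotic bootstrap bound~\cite{KSS2} for Bures--Wasserstein barycenters. These cover Gaussian templates without commutativity. Le Gouic, Paris, Rigollet and Stromme~\cite{LPRS} obtained the rate $n^{-1/2}$ for arbitrary templates and sufficiently regular deformations. The Gaussian results do not transfer to other templates, because a location-scatter family need not be closed under barycenters; see Aldrigo~\cite{Al}.

The present work asks a converse question. \emph{For which laws of the deformation is the bootstrap ball valid uniformly in the template?} The answer is that the commuting laws are the only ones (Theorem~\ref{th:iff}). Moreover, the bootstrap radius can be an arbitrarily small fraction of the true error, already for three matrices in the plane (Theorem~\ref{th:zero}). We know of no earlier result of either kind.

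Testing the bootstrap along parameters that drift with $n$ is a classical device; see Beran~\cite{Be}. For Fr\'echet means on a tripod, a gap between pointwise and uniform coverage is exhibited by Miyazaki~\cite{Mi}. In our examples the law of the deformations is fixed and the population barycenter is a well-separated minimum. What drifts is the structure of the template at the scale $n^{-1/2}$.

Section~\ref{s:model} rewrites the barycenter problem as a competition between a cost and a gain. Section~\ref{s:boot} presents the results. The conditions and the proofs are in the appendices.

\section{Monge--Kantorovich distance under affine deformations}\label{s:model}

Write $|x|_A^2=\ip{x}{Ax}$, and let $W_A^2$ be the optimal transport cost for $|z-x|_A^2$. Expanding $|z-Ax|^2$ gives
\begin{equation}\label{e:id}
W_2^2(\rho,A_\#\mu)-W_2^2(\mu,A_\#\mu)=W_A^2(\rho,\mu)-\int\ip{z}{(A-I)z}\,d(\rho-\mu).
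\end{equation}
Averaging shows that $\mu$ is the unique barycenter of the measures $A_\#\mu$ whenever the matrices average to $I$. This fact is well known; see~\cite{BK,BLL}.

For $g=(G,b)$ put $\|g\|_\mu^2=\int|Gx+b|^2d\mu$, and $\|G\|_\mu=\|(G,0)\|_\mu$. For symmetric $G$, an optimal coupling yields
\begin{equation}\label{e:quad}
\Bigl|\int\ip{z}{Gz}\,d(\rho-\mu)\Bigr|\le2\|G\|_\mu W_2(\rho,\mu)+\|G\|_\op W_2^2(\rho,\mu).
\end{equation}

\begin{remark}[Shifts]\label{r:shift}
Translating the $\nu_i$ translates their barycenters by the weighted mean of the translations. Also, $W_2^2$ is the squared distance of the means plus $W_2^2$ of the centred measures, and $\|g\|_\mu^2$ splits in the same way. To compare $T_n$ and $T_n^\flat$ with such norms, it therefore suffices to treat a centred template and $a_i=0$.
\end{remark}

Let $\sP$ be the law of $A$. A \emph{matching} of $\mu$ is a jointly measurable family of random vectors $(X_A)$, each with law $\mu$, on an auxiliary probability space. Probability and expectation on that space are written $\bP$ and $\bE$. The centre, cost and gain of a matching are
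\[
U=\int AX_A\,d\sP,\qquad \chi=\int\bE|X_A-U|_A^2\,d\sP,\qquad \ell(G)=\bE\ip{U}{GU}-\int\ip{x}{Gx}\,d\mu .
\]
This is a version of the multi-marginal formulation of~\cite{AC,Pa}. Define
\[
\Xi_t(G;\mu)=\sup_{\text{matchings}}\bigl\{t\,\ell(G)-t^2\chi\bigr\}.
\]
The function $\Xi_t$ is convex in $G$. It is nonnegative, since one may take all $X_A$ equal. Under the conditions of Section~\ref{s:cond}, and for $\mu$ supported in a fixed ball,
\begin{equation}\label{e:gain}
|\ell(G)|\le C\|G\|_\op\int\bE|X_A-U|\,d\sP\le C\|G\|_\op\sqrt\chi,
\qquad\text{so}\qquad \Xi_t(G;\mu)\le C\|G\|_\op^2 .
\end{equation}
The next proposition says that barycenters come from almost optimal matchings. Its proof is in Appendix~\ref{s:aux}.

\begin{proposition}[Reduction to matchings]\label{p:red}
Let $K\ge1$ and $t\ge2K\Lambda$, and let $\mu$ be supported in $\{|x|\le K\}$. Let $A_1,\dots,A_n$ have spectra in $[\Lambda^{-1},\Lambda]$, and let $p$ be a probability vector. Put
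\[
G=t\Bigl(\sum p_iA_i-I\Bigr),\qquad \omega=t^{-1}+W_1\Bigl(\sum p_i\delta_{A_i},\sP\Bigr),
\]
and assume $\|G\|_\op\le K$. For every barycenter $\rho$ of the measures $(A_i)_\#\mu$ with weights $p_i$ there is a matching such that
\[
t^2\chi\le C,\qquad t\ell(G)-t^2\chi\ge\Xi_t(G;\mu)-C\omega,\qquad t^2W_2^2\bigl(\rho,\Law(U+GU/t)\bigr)\le C\omega .
\]
The constant $C$ depends only on $K$ and $\Lambda$.
\end{proposition}

\section{Bootstrap confidence sets for an arbitrary template}\label{s:boot}

Let $\mu_n^\flat$ be a barycenter with weights $p_i^\flat=w_i/\sum_jw_j$, where the $w_i$ are the multipliers. Let $\P^\flat$ denote probability given the data. The critical value and the coverage are
\[
\zz_n^\flat(\alpha)=\inf\bigl\{z:\P^\flat(T_n^\flat>z)\le\alpha\bigr\},\qquad c_n(\mu_0)=\P\bigl(T_n\le\zz_n^\flat(\alpha)\bigr).
\]
We fix $\alpha\in(0,1)$ and assume the conditions of Section~\ref{s:cond}. For $\mu_0$ in the class $\mathcal P_2^{ac}$ of absolutely continuous templates, all barycenters are unique~\cite{AC}. For other templates our statements hold for every measurable choice.

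\subsection{The case of non-commuting matrices}

\begin{theorem}[Characterization of uniform validity]\label{th:iff}
The convergence
\[
\sup_{\mu_0\in\mathcal P_2^{ac}}\bigl|c_n(\mu_0)-(1-\alpha)\bigr|\longrightarrow0
\]
holds if and only if any two matrices in the support of $\sP$ commute. If they do not, it already fails over templates with smooth densities supported in a fixed ball.
\end{theorem}

The proof is in Appendix~\ref{s:A}. The obstruction is a necklace of about $\sqrt n$ equal beads on a circle. Moving every bead to the next position preserves the template, so it can be done for some matrices and not for others. The gain of this matching is a commutator times the enclosed area. Because the beads are discrete, it outweighs the cost only beyond a threshold. We place the threshold where the bootstrap reaches it and the samples that determine the coverage do not.

These templates change with $n$. The next result shows that letting the constant in a bound $C/\sqrt n$ depend on the template does not help, at least when singular templates are allowed.

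\begin{corollary}[No rate for a generic template]\label{c:generic}
Suppose the matrices do not commute, and let $e_n\to0$. There is a dense $G_\delta$ set of probability measures $\mu_0$ on the closed unit ball such that $c_n(\mu_0)>1-\alpha+e_n$ for infinitely many $n$.
\end{corollary}

\subsection{The case of three stretches of the plane}

The errors found so far are on the conservative side. We now show that the coverage can also collapse. Take three lines through the origin of $\R^2$ at angles of $60^\circ$. For $0<\eps<1$, let $A_{(k)}$ have eigenvalue $2-\eps$ along the $k$-th line and $\eps$ across it. Let $\sP_\eps$ be uniform on these three matrices, and let $a=0$. Then $\E A=I$.

\begin{theorem}[Collapse of the coverage]\label{th:zero}
Under $\sP_\eps$, for every $L\ge1$,
\[
\lim_{\eps\to0}\ \limsup_{n\to\infty}\ \inf_{\mu_0}\ \P\bigl(T_n\le L\,\zz_n^\flat(\alpha)\bigr)=0,
\]
where the infimum is over templates with smooth densities supported in a fixed ball.
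\end{theorem}

The proof is in Appendix~\ref{s:B}. It uses a familiar object from tomography~\cite{Ga}: a hexagon whose two alternating triples of vertices have the same projections in three directions. We string many small hexagons along a closed curve. One triple from each forms the template, and the other triples form a second measure, which we call the ghost. Mass can circulate profitably along the curve, in either direction, only after the hexagons have switched to the ghost. Thus almost any sampling fluctuation sends the barycenter to the same ghost. The bootstrap barycenters go there too, and they do not reveal the error.

\subsection{A safe radius}

Some anisotropy is needed for such a collapse.

\begin{proposition}[Coverage of the enlarged ball]\label{p:safe}
Let $\lambda=\E\lambda_{\min}(A)$. Then
\[
\liminf_{n\to\infty}\ \inf_{\mu_0\in\mathcal P_2^{ac}}\P\bigl(T_n\le\zz_n^\flat(\alpha)/\lambda\bigr)\ge1-\alpha .
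\]
\end{proposition}

\begin{remark}
By Theorem~\ref{th:zero}, the factor $1/\lambda$ cannot be replaced by a universal constant. We have not optimized the construction, which requires a very small $\eps$. We do not know whether every non-commuting law admits templates with coverage below the nominal level.
\end{remark}

\appendix
\section{Uniform validity of the bootstrap procedure}\label{s:A}

\subsection{Conditions}\label{s:cond}

\begin{description}
\item[$(D)$] \emph{The matrix $A$ is symmetric with spectrum in $[\Lambda^{-1},\Lambda]$ for some $\Lambda\ge1$. Further, $\E A=I$, $\E a=0$, $\E|a|^2<\infty$, and $(A,a)$ is not almost surely constant.}
\item[$(W)$] \emph{The multipliers are iid, nonnegative and independent of the data, with mean and variance one. If they all vanish, we put $p_i^\flat=1/n$.}
\end{description}

Let $\theta_i=(A_i-I,a_i)$, and let $\mathcal V$ be the linear span of the support of $\theta_1$. Let $\gamma$ be the centred Gaussian law with the covariance of $\theta_1$; it has a positive density on $\mathcal V$. Put $t=\sqrt n$ and
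\[
g_n=(G_n,b_n)=t^{-1}\sum\theta_i,\qquad g_n^\flat=(G_n^\flat,b_n^\flat)=t\sum p_i^\flat\theta_i,\qquad g_n'=(G_n',b_n')=g_n^\flat-g_n .
\]
Then $g_n$ converges in law to $\gamma$. The conditional law $\gamma_n$ of $g_n'$ converges to $\gamma$ almost surely, by the multiplier central limit theorem~\cite[Lemma~2.9.5]{VW}. By the law of large numbers, the quantity $\omega$ of Proposition~\ref{p:red} tends to zero for both systems of weights. The symbols $o_P$ and $O_P$ refer to the joint law of data and multipliers.

\subsection{Sufficiency in Theorem~\ref{th:iff}, and Proposition~\ref{p:safe}}

Take any sequence of absolutely continuous templates $\mu=\mu^{(n)}$, and put $\sigma^2=\E\|\theta_1\|_\mu^2>0$. It suffices to argue along subsequences. We may thus assume that $\|\cdot\|_\mu/\sigma$ converges on $\mathcal V$ to a nonzero seminorm. Under $\gamma$, that seminorm has a continuous and strictly increasing distribution function on $[0,\infty)$.

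Suppose the matrices commute, and let $\bar A=\sum p_iA_i$. The matrices $A_i\bar A^{-1}$ are symmetric positive definite and average to $I$. By~\eqref{e:id}, the barycenter of the $(A_i)_\#\mu$ is $\bar A_\#\mu$. The linear map between two such barycenters is again symmetric positive definite, hence optimal. So $T_n=\|g_n\|_\mu$ and $T_n^\flat=\|g_n'\|_\mu$, as in~\cite{ESS}, and the coverage tends to $1-\alpha$.

For Proposition~\ref{p:safe} it is likewise enough to prove, without commutativity, that
\begin{equation}\label{e:safe}
T_n\le\|g_n\|_\mu/\lambda+o_P(\sigma),\qquad T_n^\flat\ge\|g_n'\|_\mu-o_P(\sigma).
\end{equation}
Since $\lambda\le1$, Remark~\ref{r:shift} applies. Let $W=W_2(\mu_n,\mu)$. By~\eqref{e:id}, \eqref{e:quad} and the optimality of $\mu_n$,
\[
\frac1n\sum\lambda_{\min}(A_i)\,W^2\le\frac1t\bigl(2\|G_n\|_\mu W+\|G_n\|_\op W^2\bigr).
\]
This is the variance inequality argument of~\cite{CMRS}, and it gives the first bound.

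For the second, take $Z\sim\mu_n$ optimally coupled with each $A_iX_i\sim\nu_i$ and with $X\sim\mu$. Optimality of $\mu_n$ forces $Z=\frac1n\sum A_iX_i$. Put $Z^\flat=\sum p_i^\flat A_iX_i$ and $F^\flat=\sum p_i^\flat W_2^2(\cdot,\nu_i)$. Then
\[
\bE|Z-Z^\flat|^2\le F^\flat(\mu_n)-F^\flat(\mu_n^\flat)\le W_2^2(\mu_n,\mu_n^\flat).
\]
Both inequalities follow from $\sum p_i|z-y_i|^2=|z-\bar y|^2+\sum p_i|\bar y-y_i|^2$ with $\bar y=\sum p_iy_i$. The first uses the couplings just chosen, and the second uses optimal couplings issuing from $\mu_n^\flat$. With $\bar w=\frac1n\sum w_i$,
\[
t(Z^\flat-Z)=G_n'X+\frac1{t\bar w}\sum(w_i-\bar w)A_i(X_i-X).
\]
Given the data, the last sum has expected squared $L^2(\bP)$-norm at most
\[
\Lambda^2\sum\bE|X_i-X|^2\le CnW^2=O_P(\sigma^2).
\]
This proves~\eqref{e:safe}.\qed

\subsection{Necessity in Theorem~\ref{th:iff}, and Corollary~\ref{c:generic}}

We work with discrete templates. Let $\overline T_n,\overline T{}_n^\flat$ be the largest, and $\underline T_n,\underline T{}_n^\flat$ the smallest, values of the statistics over all choices of barycenters. Then
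\[
c_n(\mu_0)\ge\underline c_n(\mu_0):=\P\bigl(\P^\flat(\underline T{}_n^\flat>\overline T_n)>\alpha\bigr).
\]

Suppose $B$ and $B'$ lie in the support of $\sP$ and do not commute. If $\mathcal A$ is a small ball around $B'$, then $\bar B=\int_{\mathcal A}A\,d\sP$ does not commute with $B$ either. The commutator is antisymmetric, so there are orthonormal vectors $e,e'$ with $\ip{e}{[B,\bar B]e'}\ne0$.

\begin{lemma}[Adding a necklace]\label{l:neck}
Let $\mu$ have finite support not contained in a hyperplane. Let $\Gamma(s)=\varrho(e\cos s+e'\sin s)$, and suppose this circle, translated by the mean of $\mu$, avoids the atoms of $\mu$. Let $\Gamma_N$ be uniform on $N\ge3$ equally spaced points of the translated circle. For $0<\eta<1$, the templates $\mu^N=(1-\eta)\mu+\eta\Gamma_N$ satisfy
\[
\limsup_{n\to\infty}\ \sup_N\ \underline c_n(\mu^N)>1-\alpha .
\]
\end{lemma}

\begin{proof}
The first two moments of $\mu^N$ do not depend on $N$, so $\|\cdot\|=\|\cdot\|_{\mu^N}$ is a fixed norm. Matchings below refer to the centred template.

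\paragraph{Step 1: small perturbations give no profit.}
Distinct atoms of $\mu^N$ are at least $c/N$ apart. Since $U-X_A=\int A'(X_{A'}-X_A)\,d\sP(A')$,
\[
\int\bE|X_A-U|\,d\sP\le\Lambda\iint\bE|X_A-X_{A'}|\,d\sP\,d\sP\le CN\iint\bE|X_A-X_{A'}|^2\,d\sP\,d\sP\le CN\chi .
\]
By~\eqref{e:gain}, $\Xi_N(\cdot\,;\mu^N)$ vanishes on a neighbourhood of zero that does not depend on $N$.

\paragraph{Step 2: some large perturbations do.}
Consider the following matching. With probability $1-\eta$, all $X_A$ equal one draw from $\mu$. Otherwise choose a uniform bead $\Gamma(s)$. Put $X_A=\Gamma(s+2\pi/N)$ for $A\in\mathcal A$, and $X_A=\Gamma(s)$ for $A\notin\mathcal A$. In this case
\[
U=\Gamma(s)+\frac{2\pi}N\bar B\,\Gamma'(s)+O(N^{-2}).
\]
Hence $N^2\chi\le C$, and averaging over the beads gives
\[
N\ell(G)\longrightarrow2\pi\eta\varrho^2\ip{e}{[G,\bar B]e'}.
\]
So $\liminf_N\Xi_N(G;\mu^N)>0$ for a suitable multiple $G$ of $B-I$. This $G$ is the matrix part of an element of $\mathcal V$.

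\paragraph{Step 3: choice of the scale.}
The functions $\Xi_N(\cdot\,;\mu^N)$ are convex and locally bounded, uniformly in $N$. Along a subsequence they converge locally uniformly to a convex function $\Xi_*$, which we regard as a function on $\mathcal V$. By Steps 1 and 2, the largest centred ball in its zero set has a radius $r_*\in(0,\infty)$.

Define $z$ by $\gamma(\|g\|\le z)=1-\alpha$. Put $h=3z/(2r_*)$ and $n=\lfloor h^2N^2\rfloor$. Then
\[
\Xi_t(G;\mu^N)=(t/N)^2\,\Xi_N(NG/t;\mu^N)\longrightarrow\Xi(g):=h^2\,\Xi_*(g/h)
\]
locally uniformly. The limit vanishes for $\|g\|\le3z/2$ and on no larger ball. By convexity, there is $g_0$ with
\begin{equation}\label{e:g0}
\|g_0\|=z,\qquad\Xi(2g_0)>0 .
\end{equation}

\paragraph{Step 4: the two statistics.}
We claim that on the event $\|g_n\|\le5z/4$,
\begin{equation}\label{e:two}
\overline T{}_n^{\,2}=\|g_n\|^2+o_P(1),\qquad(\underline T{}_n^\flat)^2\ge\|g_n'\|^2+\Xi(g_n+g_n')-o_P(1).
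\end{equation}
By tightness we may assume that $g_n'$ is bounded. By Remark~\ref{r:shift} it is enough to compare the centred parts. All error terms below are uniform in the choice of barycenters.

The matching that Proposition~\ref{p:red} assigns to $\mu_n$ satisfies
\[
t\ell(G_n)-t^2\chi\ge-o_P(1),\qquad\tfrac65\,t\ell(G_n)-t^2\chi\le\Xi_t(\tfrac65G_n;\mu^N)=o(1).
\]
Therefore $t^2\chi=o_P(1)$. It follows that $tW_2(\mu_n,\rho_0)=o_P(1)$, where $\rho_0=(I+G_n/t)_\#\mu^N$. This proves the first claim.

Now take the matching assigned to $\mu_n^\flat$. Put $\rho_1=\Law(U+G_n^\flat U/t)$ and $R=tW_2(\rho_0,\rho_1)$, which is bounded. Expanding the quadratic form, and then using~\eqref{e:quad}, we get
\[
t\ell(G_n')+2\|G_n'\|^2=t\int\ip{x}{G_n'x}\,d(\rho_1-\rho_0)+O(1/t)\le\|G_n'\|^2+R^2+O(1/t).
\]
On the other hand,
\[
t\ell(G_n')=\bigl[t\ell(G_n^\flat)-t^2\chi\bigr]-\bigl[t\ell(G_n)-t^2\chi\bigr]\ge\Xi(g_n^\flat)-\Xi(g_n)-o_P(1).
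\]
As $\Xi(g_n)=0$, the second claim follows.

\paragraph{Step 5: the coverage.}
For $\delta\ge0$ and a law $Q$ on $\mathcal V$, put
\[
\psi_\delta(g,Q)=Q\bigl\{g':\|g'\|^2+\Xi(g+g')>\|g\|^2+\delta\bigr\}.
\]
This is lower semicontinuous in $(g,Q)$. For $\delta>0$, on the event of Step 4,
\[
\P^\flat(\underline T{}_n^\flat>\overline T_n)\ge\psi_\delta(g_n,\gamma_n)-o_P(1).
\]
Apply the portmanteau theorem and let $\delta\downarrow0$. Along our subsequence,
\[
\liminf\underline c_n(\mu^N)\ge\gamma(\mathcal O),\qquad\mathcal O=\bigl\{g:\|g\|<5z/4,\ \psi_0(g,\gamma)>\alpha\bigr\}.
\]
The open set $\mathcal O$ contains $\{\|g\|<z\}$, because $\Xi\ge0$. It also contains $g_0$. Indeed, the set defining $\psi_0(g_0,\gamma)$ contains $\{\|g'\|>z\}$ and, by~\eqref{e:g0}, a full neighbourhood of $g_0$. So $\mathcal O$ contains a nonempty open set outside the ball of radius $z$, and $\gamma(\mathcal O)>1-\alpha$.
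\end{proof}

By Lemma~\ref{l:semi} below, $\underline c_n$ is lower semicontinuous in the template. Convolving the templates of Lemma~\ref{l:neck} with sufficiently narrow mollifiers completes the proof of Theorem~\ref{th:iff}.

The measures $\mu$ allowed in Lemma~\ref{l:neck} are dense among the probability measures on the unit ball, and $\eta$ and $\varrho$ can be arbitrarily small. Hence, for each $k$, the open set $\bigcup_{n\ge k}\{\underline c_n>1-\alpha+e_n\}$ is dense. Baire's theorem gives Corollary~\ref{c:generic}.\qed

\section{Failure of the bootstrap procedure for three stretches}\label{s:B}

Identify $\R^2$ with $\Pi=\{x\in\R^3:x^1+x^2+x^3=0\}$; superscripts on vectors denote coordinates. The three matrices are given by
\[
|x|_{A_{(k)}}^2=3(1-\eps)(x^k)^2+\eps|x|^2 .
\]
If they carry the total weights $p_1,p_2,p_3$, define $\zeta\in\Pi$ by $\zeta^k=t(p_k-1/3)$. The matrix $G$ of Proposition~\ref{p:red} then satisfies $\ip{x}{Gx}=3(1-\eps)\sum_k\zeta^k(x^k)^2$.

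Fix a small $\delta>0$. In this appendix $C$ and $O(\cdot)$ involve only absolute constants. The symbol $o(1)$ refers to the limit $n\to\infty$ followed by $\eps\to0$, with $\delta$ fixed. All assertions are for $\eps$ small enough given $\delta$, and $n$ large enough given both.

\subsection{The template and its ghost}

Put $S=\delta^{-6}$, $\kappa=\delta^5$ and $M=\lceil\delta^{-11}\rceil$. Let $N$ be the smallest multiple of $M$ exceeding $tS\sqrt{\eps/\kappa}$, and let $\vartheta=3\delta^3N/(4t)$. Both $N/t$ and $\vartheta$ are $o(1)$, and they have positive limits as $n\to\infty$.

Let $\tau=(1,1,-2)$ and $\tau'=(1,-1,0)$. Define sites $y_j$, $j\in\mathbb Z/4N\mathbb Z$, by
\[
\xi_j=j/N,\quad y_j=\xi_j\tau+\vartheta(1-\xi_j^2)\tau'\quad(|j|\le N),\qquad\xi_{j+2N}=-\xi_j,\quad y_{j+2N}=-y_j .
\]
They lie on two parabolic arcs that meet at the tips $\pm\tau$. If $j-r,\dots,j+r$ lie on one arc, a direct computation gives
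\begin{equation}\label{e:par}
t\bigl(y_{j+r}^1+y_{j-r}^2+y_j^3\bigr)=-3\delta^3r\,\xi_j .
\end{equation}
Call $j$ \emph{inner} if it is more than $N^{2/3}$ steps from both tips. The distance from an inner site to the other arc is at least $\vartheta N^{-1/3}$, which is much larger than $1/N$.

Let $v_0=(1,2,-3)$. Its six permutations form a hexagon in $\Pi$. We use three elementary facts.
\begin{itemize}
\item A vector with entries in $\{1,2,-3\}$ and sum zero is a permutation of $v_0$.
\item A given value in a given coordinate occurs in exactly one even and one odd permutation.
\item Every odd permutation agrees with $v_0$ in one coordinate.
\end{itemize}
Choose $s_1,\dots,s_M\in[S,S+1]$ such that $1,s_1,\dots,s_M$ are linearly independent over $\mathbb Q$, and extend them with period $M$. Put
\[
x(j,v)=y_j+s_j(v-v_0)/N .
\]
The template $\mu$ is the law of $x(j,v)$ for uniform $j$ and a uniform odd permutation $v$. The ghost $\mu'$ is defined in the same way with even permutations.

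\begin{lemma}[Barycenters are close to the ghost]\label{l:ghost}
We have $W_2(\mu,\mu')\ge S/(2N)$. If $|\zeta|\le1/\delta$ and $\beta=\ip{\zeta}{\tau}$ satisfies $|\beta|\ge\delta$, then every barycenter $\rho$ of the measures $(A_{(k)})_\#\mu$ with weights $p_k$ satisfies
\[
W_2(\rho,\mu')\le C\sqrt\delta\,S/N .
\]
\end{lemma}

\subsection{Proof of Lemma~\ref{l:ghost}}

\paragraph{Step 1: the ghost is far from the template.}
For odd $v$, the number $\ip{v-v_0}{\tau'}$ equals $2$, $5$ or $-4$. Suppose $j$ is inner and $|x(j',v)-y_j|\le S/N$. Then $j'$ is on the same arc, within $CS$ steps of $j$. Hence
\[
|\ip{x(j',v)-y_j}{\tau'}|\ge(2-C\vartheta)S/N>|\tau'|\,S/N,
\]
a contradiction. The inner sites carry $\mu'$-mass at least $1/3-o(1)$, so $W_2(\mu,\mu')\ge S/(2N)$.

\paragraph{Step 2: the value of a matching.}
A matching is a triple $X_k=x(J_k,v_k)$, $k=1,2,3$, in which each pair $(J_k,v_k)$ is uniform with $v_k$ odd. (If two atoms coincide, choose the index at random.) Put $\xi=\xi_{J_1}$ and
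\[
m=t\sum_kX_k^k,\qquad V^k=X_k^k-\frac m{3t},\qquad D^2=\frac13\sum_k|X_k-V|^2,\qquad\Delta=\frac{ND}S .
\]
Then $V\in\Pi$. With $\bar X=\frac13\sum X_k$ we have $U=(1-\eps)V+\eps\bar X$ and $|\bar X-V|\le D$. The cost is
\[
t^2\chi=\bE\bigl[(1-\eps)m^2/3+\eps t^2D^2-\eps^2t^2|\bar X-V|^2\bigr]=(1+o(1))\,\mathcal E,
\qquad\mathcal E=\bE\bigl[m^2/3+\kappa\Delta^2\bigr].
\]
The gain is
\[
\ell(G)=3(1-\eps)\sum_k\zeta^k\,\bE\bigl[(U^k-X_k^k)(U^k+X_k^k)\bigr].
\]
The first factor equals $-m/(3t)+O(\eps D)$ and is also $O(D)$. The second equals $2X_1^k+O(D)$. Furthermore, $\ip{\zeta}{X_1}=\beta\xi+o(1)$ and $\bE[\eps tD+tD^2]=o(1)(1+\mathcal E)$. Therefore
\begin{equation}\label{e:phi}
t\ell(G)-t^2\chi=\bE\phi+o(1)(1+\mathcal E),\qquad\phi=3\beta^2\xi^2-\tfrac13(m+3\beta\xi)^2-\kappa\Delta^2 .
\end{equation}
Note that
\begin{equation}\label{e:coer}
\phi\le C\delta^{-2}-m^2/6-\kappa\Delta^2 .
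\end{equation}
In particular, $\mathcal E\le C\delta^{-2}$ for every matching of value at least $-1$.

Call $u=(v_1^1,v_2^2,v_3^3)$ the \emph{type} of the triple. If $u$ is a permutation of $v_0$ and the three sites coincide, then $m=0$. Suppose $u$ is an even permutation and the sites are within $C\delta S$ steps of each other. Then $v_1,v_2,v_3$ are the three odd permutations, and
\[
X_k=y_{J_1}+\tfrac SN\bigl(v_k-v_0+O(\delta)\bigr),\qquad V=y_{J_1}+\tfrac SN\bigl(u-v_0+O(\delta)\bigr).
\]
The odd permutations sum to zero and $|v_0|^2=14$. So in this situation
\begin{equation}\label{e:even}
\Delta^2=28+O(\delta),\qquad|V-x(J_1,u)|\le C\delta S/N .
\end{equation}

\paragraph{Step 3: a profitable matching.}
Let $r$ be an integer nearest to $\beta/\delta^3$. Choose a uniform site $J$ and an independent uniform even permutation $u$. Let $v_k$ be the odd permutation with $v_k^k=u^k$. Take the sites $(J+r,J-r,J)$ if $u=v_0$, and $(J,J,J)$ otherwise. Each $(J_k,v_k)$ is uniform, so this is a matching.

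It satisfies~\eqref{e:even}, since $|r|\le C\delta^{-4}$. If $u\ne v_0$, then $m=0$. If $u=v_0$ and $J$ is inner, then~\eqref{e:par} gives $(m+3\beta\xi)^2\le C\delta^6=C\delta\kappa$. The remaining sites have vanishing probability as $n\to\infty$, while $m$ stays bounded. By~\eqref{e:phi},
\begin{equation}\label{e:low}
\Xi_t(G;\mu)\ge\beta^2\,\bE\xi^2-\kappa(28+C\delta).
\end{equation}

\paragraph{Step 4: classification of cheap triples.}
Call a triple \emph{active} if $J_1$ is inner and $m^2+\kappa\Delta^2\le C_0\delta^{-2}$. By~\eqref{e:coer}, we can choose the absolute constant $C_0$ so that $\phi\le-1-\kappa\Delta^2/2$ whenever this inequality fails.

For an active triple, $|y_{J_k}-y_{J_l}|\le C\delta^{-10}/N$. The sites therefore lie on one arc and are fewer than $M$ steps apart. Consequently
\[
\frac{Nm}t=\Bigl[\pm(J_1+J_2-2J_3)+\sum_ks_{J_k}(u^k-v_0^k)\Bigr]+O(\vartheta M).
\]
The left side and the error term are $o(1)$. The bracket takes values in a finite set that depends only on $\delta$, so it vanishes. Distinct sites among the three have distinct residues modulo $M$. Linear independence now gives
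\[
J_1+J_2=2J_3,\qquad\sum_{k:\,J_k=j}(u^k-v_0^k)=0\quad\text{for every }j .
\]
Thus $u$ has sum zero and is a permutation of $v_0$. There are two cases.

If $u\ne v_0$, the second relation forces two of the sites to coincide. By the first, all three coincide. Then $m=0$ and $\phi=-\kappa\Delta^2$.

If $u=v_0$, the sites are $(j+r,j-r,j)$ for some $r$, and $m=-3\delta^3r\xi_j$. When also $|\xi|\ge\delta$, the bound $|m|\le C/\delta$ gives $|r|\le C\delta^{-5}=C\delta S$.

It follows that~\eqref{e:even} holds on the event
\[
\mathcal G=\{\text{the triple is active},\ u\text{ is even},\ |\xi|\ge\delta\}.
\]

\paragraph{Step 5: almost all hexagons switch.}
Take the matching that Proposition~\ref{p:red} assigns to $\rho$. Let $F=\{u^1=v_0^1\}$, and let $F_0\subset F$ be the event that the triple is active and $u=v_0$. The event $F$ has probability $1/3$ and is independent of $\xi$, so $\bE\xi^2=3\bE[\xi^2;F]$.

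By Step 4, active triples satisfy $\phi\le3\beta^2\xi^2\mathbf 1_{F_0}-\kappa\Delta^2$. The other triples with $J_1$ inner satisfy $\phi\le-1-\kappa\Delta^2/2$. The rest have probability $o(1)$ and satisfy~\eqref{e:coer}. Comparing with~\eqref{e:phi} and~\eqref{e:low}, we obtain
\begin{equation}\label{e:key}
3\beta^2\bE[\xi^2;F\setminus F_0]+\bP(\text{not active})+\kappa\,\bE[\Delta^2;\mathcal G]+\frac\kappa2\,\bE[\Delta^2;\mathcal G^c]\le\kappa(28+C\delta).
\end{equation}
Since $\beta^2\ge\delta^2$, we get $\bE[\xi^2;F\setminus F_0]\le C\delta^3$. As $\bP(|\xi|<\delta)\le2\delta$, it follows that $\bP(F_0)\ge1/3-C\delta$.

For each $k$, the event $\{u^k=v_0^k\}$ has probability $1/3$ and contains $F_0$. A triple of odd type lies in one of these three events but not in $F_0$. So odd types have probability at most $C\delta$, and $\bP(\mathcal G^c)\le C\delta$. By~\eqref{e:even}, $\bE[\Delta^2;\mathcal G]\ge28-C\delta$. Using~\eqref{e:key} again gives
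\[
\bE[\Delta^2;\mathcal G^c]\le C\delta .
\]

\paragraph{Step 6: coupling with the ghost.}
Let $u'$ be the even permutation with first coordinate $u^1$, and put $X'=x(J_1,u')$. Then $X'$ has law $\mu'$. On $\mathcal G$ we have $u'=u$, so $|V-X'|\le C\delta S/N$. Everywhere,
\[
|V-X'|\le|V-X_1|+|X_1-X'|\le C(\Delta+1)S/N .
\]
By Step 5, $\bE|V-X'|^2\le C\delta(S/N)^2$. Also $|U-V|\le\eps\Delta S/N$. Finally, Proposition~\ref{p:red} gives
\[
W_2(\rho,\Law U)\le C/(\delta t)=o(1)\,S/N .
\]
The triangle inequality completes the proof.\qed

\subsection{Proof of Theorem~\ref{th:zero}}

The vectors $\zeta$ of the sample and of the bootstrap converge in law to nondegenerate Gaussian vectors in $\Pi$, whose laws do not depend on $\eps$. For large $n$, both satisfy the hypotheses of Lemma~\ref{l:ghost} with probability at least $1-C\delta$. On that event
\[
\underline T_n\ge\bigl(\tfrac12-C\sqrt\delta\bigr)\,tS/N,\qquad\overline T{}_n^\flat\le C\sqrt\delta\,tS/N .
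\]
If $\delta$ is small given $L$, we conclude that $\P(L\overline T{}_n^\flat\ge\underline T_n)\le C\delta$. By Lemma~\ref{l:semi}, this bound survives, with a larger $C$, when $\mu$ is convolved with a sufficiently narrow mollifier.

The event $T_n\le L\zz_n^\flat(\alpha)$ implies $\P^\flat(LT_n^\flat\ge T_n)\ge\alpha$. By Markov's inequality it has probability at most $C\delta/\alpha$. This holds for all small $\eps$ and all large $n$, and $\delta$ was arbitrary.\qed

\section{Auxiliary results}\label{s:aux}

\subsection{Proof of Proposition~\ref{p:red}}

Put
\[
H(\rho)=t\int\ip{z}{Gz}\,d(\rho-\mu)-t^2\int W_A^2(\rho,\mu)\,d\sP,
\]
and define $H_p$ in the same way with $\sum p_i\delta_{A_i}$ in place of $\sP$. By~\eqref{e:id}, the barycenters are the maximizers of $H_p$. Write $W=W_2(\rho,\mu)$. Both functionals vanish at $\mu$. By~\eqref{e:quad} both are at most $2K^2tW-t^2W^2/(2\Lambda)$, so $tW\le C$ wherever either is nonnegative. Moreover,
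\[
|W_A^2(\rho,\mu)-W_B^2(\rho,\mu)|\le\Lambda^2\|A-B\|_\op W^2,
\]
so $|H-H_p|\le C\omega$ on that set. Hence every barycenter $\rho$ satisfies $H(\rho)\ge\sup H-C\omega$.

Take a matching and a random vector $Z=U+Y/t$ on the same space. Since $\int A(U-X_A)\,d\sP=0$, we have $t^2\int\bE|Z-X_A|_A^2\,d\sP=t^2\chi+\bE|Y|^2$. Therefore
\begin{equation}\label{e:split}
H(\Law Z)\ge t\ell(G)-t^2\chi+\bE|GU|^2-\bE|Y-GU|^2+t^{-1}\bE\ip{Y}{GY},
\end{equation}
with equality if every pair $(Z,X_A)$ is optimal for $W_A$. By~\eqref{e:gain},
\[
\bE|GU|^2=\|G\|_\mu^2+\ell(G^2)=\|G\|_\mu^2+O(\sqrt\chi),
\]
and only matchings with $t^2\chi\le C$ matter in $\Xi_t$. Taking $Y=GU$ gives
\[
\sup H\ge\Xi_t(G;\mu)+\|G\|_\mu^2-C/t .
\]

Now let $Z$ have the law of a barycenter $\rho$. Optimal couplings can be chosen measurably in their marginals~\cite[Corollary~5.22]{Vi}. Apply this to $A^{1/2}_\#\rho$ and $A^{1/2}_\#\mu$, disintegrate with respect to $Z$, and realize the kernels with one independent uniform variable. This produces a matching with equality in~\eqref{e:split} and with $t^2\chi+\bE|Y|^2\le\Lambda t^2W^2\le C$. For this matching,
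\[
t\ell(G)-t^2\chi-\bE|Y-GU|^2\ge\Xi_t(G;\mu)-C\omega .
\]
Since $t\ell(G)-t^2\chi\le\Xi_t(G;\mu)$, we get $\bE|Y-GU|^2\le C\omega$. All three assertions follow.\qed

\subsection{Dependence on the template}

\begin{lemma}\label{l:semi}
Fix $n$ and $L$, and consider templates supported in a fixed closed ball, with the weak topology. Then $\underline c_n$ is lower semicontinuous, and $\P(L\overline T{}_n^\flat\ge\underline T_n)$ is upper semicontinuous.
\end{lemma}

\begin{proof}
Barycenters are supported in the convex hull of the supports of the $\nu_i$. The objective is jointly continuous in its argument, the template, the deformations and the weights. So the sets of barycenters are compact, and limits of barycenters are barycenters. It follows that $\overline T_n$ and $\overline T{}_n^\flat$ are upper semicontinuous in the template, the deformations and the weights, while $\underline T_n$ and $\underline T{}_n^\flat$ are lower semicontinuous. In particular they are measurable. Fatou's lemma, applied twice for $\underline c_n$, gives the claim.
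\end{proof}

\end{document}
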